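# Sharp bounds on the worst-case speedup of Bramble–Pasciak conjugate gradients over block diagonal MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two solvers for symmetric saddle point problems with a positive definite leading block and a zero trailing block: the Bramble–Pasciak conjugate gradient method and block diagonally preconditioned MINRES. Both use the same two approximations, and both are scaled optimally. The approximations are described by condition number bounds for the preconditioned leading block and the preconditioned approximate Schur complement. We prove that, as the tolerance tends to zero, the ratio of the worst-case iteration counts lies in $[3/2,7/3)$. Neither constant can be improved. In particular, the factor two known for an exact leading block can be exceeded, but by less than one sixth of its value. Stochastic Galerkin Stokes matrices with a spatially constant random viscosity and a specially chosen pressure preconditioner realize the worst case in the limit of fine discretizations.

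## 1. Introduction

Stochastic Galerkin finite element (SGFE) discretizations of Stokes flow with random viscosity produce large saddle point systems. Müller, Ullmann and Lang [8] solve them with a Bramble–Pasciak conjugate gradient (BPCG) method [2], which uses a block triangular preconditioner. Their reference solver is MINRES with a block diagonal preconditioner made of the same building blocks. A step costs about the same in both methods. In their experiments, BPCG reduces the iteration count by factors of up to about 1.5 with an analytical scaling and up to 2 with a computed one. Their analysis identifies the parameters on which convergence depends, but it does not quantify this gain.

The factor two is understood when the leading block is inverted exactly. Fischer, Ramage, Silvester and Wathen [4] show that MINRES then essentially progresses only in every second step; see also [17]. The rule can fail when the trailing block is nonzero [16]. For inexact blocks, eigenvalue estimates are given in [9, 13, 19], and MINRES rates on two unequal intervals are studied in [18]. The two solvers are compared for deterministic Stokes problems in [11]. Greif, Liesen and Ramme [6] give a recent systematic analysis of Bramble–Pasciak-type methods. To our knowledge, the range of the speedup with inexact blocks has not been determined. Comparing two upper bounds on iteration counts cannot settle this, because lower bounds valid for every scaling are needed as well.

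Our aim is to find out how far the gain observed in [8] can be increased. We fix the two condition number bounds supplied by [8, Lemmas 7.1 and 7.3] and give each solver its best scaling. We then compare worst-case iteration counts in exact arithmetic as the tolerance tends to zero.

We find that MINRES needs at least $3/2$ and less than $7/3$ times as many iterations as BPCG. The value $3/2$ is attained. The value $7/3$ is approached when the two condition numbers are $1+\delta^2$ and $1+\delta$ with $\delta\to0$. The best MINRES polynomial then has to serve three eigenvalue clusters, and no scaling avoids the cost of the third.

Section 2 introduces the matrices, and section 3 states the main theorem. In section 4, we determine the spectra and the BPCG rate and derive the bound $3/2$. Section 5 proves the bound $7/3$. Section 6 shows that it is sharp and realizes the worst case by SGFE matrices. Conclusions follow in section 7.

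## 2. Matrix formulation and preconditioning

We describe the class of problems and reduce it to a normal form.

Consider

$$
\mathcal C=\begin{bmatrix}\mathcal A&\mathcal B^T\\ \mathcal B&0\end{bmatrix},
$$

where $\mathcal A$ is symmetric positive definite and $\mathcal B$ has full row rank. For enclosed flow, the spatially constant pressures are factored out. Let $\widetilde{\mathcal A}$ and $\widetilde{\mathcal S}$ be symmetric positive definite building blocks. After multiplying them by constants, we assume

$$
\widetilde{\mathcal A}\preceq\mathcal A\preceq\kappa\widetilde{\mathcal A},\qquad
m^{-2}\widetilde{\mathcal S}\preceq\mathcal B\widetilde{\mathcal A}^{-1}\mathcal B^T\preceq\widetilde{\mathcal S}. \tag{2.1}
$$

Throughout, $\kappa,m\ge1$ and $(\kappa,m)\ne(1,1)$. For the SGFE Stokes problem, $\kappa$ and $m^2$ are the ratios of the upper and lower bounds in [8, Lemmas 7.1 and 7.3].

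The preconditioners are

$$
\mathcal P_1=\begin{bmatrix}\widetilde{\mathcal A}&0\\0&\tau^{-1}\widetilde{\mathcal S}\end{bmatrix},\qquad
\mathcal P_2=\begin{bmatrix}\alpha\widetilde{\mathcal A}&0\\ \mathcal B&-(\alpha\tau)^{-1}\widetilde{\mathcal S}\end{bmatrix},
$$

with $0<\alpha<1$ and $\tau>0$. Each solver has its own $\tau$. A common factor in $\mathcal P_1$ does not affect MINRES, so all positive scalings of its blocks are covered.

A block diagonal change of variables gives $\widetilde{\mathcal A}=I$ and $\widetilde{\mathcal S}=I$. The matrices $\mathcal T_i=\mathcal P_i^{-1}\mathcal C$ then become

$$
\mathcal T_1=\begin{bmatrix}\mathcal A&\mathcal B^T\\ \tau\mathcal B&0\end{bmatrix},\qquad
\mathcal T_2=\begin{bmatrix}\mathcal A/\alpha&\mathcal B^T/\alpha\\ \tau\mathcal B(\mathcal A-\alpha I)&\tau\mathcal B\mathcal B^T\end{bmatrix}. \tag{2.2}
$$

## 3. Iterative solvers

We express the worst-case behavior of both solvers through polynomial approximation and state the main result.

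MINRES minimizes the residual in the $\mathcal P_1^{-1}$-norm. BPCG minimizes the error in the $\mathcal H\mathcal T_2$-norm, where $\mathcal H=\operatorname{diag}(\mathcal A-\alpha I,(\alpha\tau)^{-1}I)$; see [2] and [8, Lemma 8.1]. In both cases, $\mathcal T_i$ is self-adjoint with respect to the corresponding error norm.

For a compact set $E\subset\mathbb R\setminus\{0\}$, define

$$
M_n(E)=\min_{\deg p\le n,\ p(0)=1}\ \max_{E}|p|,\qquad
g(E)=-\lim_{n\to\infty}\frac1n\ln M_n(E).
$$

Since $M_n$ is submultiplicative, the limit exists and $M_n(E)\ge e^{-ng(E)}$. Enlarging $E$ cannot increase $g(E)$, and adding finitely many points does not change it. We use the following standard facts [3, 12].

- For a finite union of nondegenerate intervals, $g(E)=G_E(0,\infty)$, where $G_E$ is the Green function of the complement of $E$.
- For $0<x<y$, we have $g([x,y])=2\operatorname{arcoth}\sqrt{y/x}$.
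- If a polynomial $q$ with $q(0)=0$ maps $E$ into $J$, then $g(E)\ge g(J)/\deg q$.

For a fixed matrix, the worst relative error after $n$ steps, taken over all right-hand sides, is $M_n$ of its spectrum [5]. Let $E_1(\tau)$ and $E_2(\alpha,\tau)$ be the unions of the spectra of $\mathcal T_1$ and $\mathcal T_2$ over all systems of any size satisfying (2.1). These sets are compact by Lemma 4.1 below. The class (2.1) is closed under direct sums, and $M_n(E)$ is attained on a subset of $n+1$ points. Hence $M_n(E_i)$ is exactly the worst relative error over the class.

We put

$$
g_1=\sup_{\tau}g(E_1(\tau)),\qquad g_2=\sup_{\alpha,\tau}g(E_2(\alpha,\tau)),\qquad R(\kappa,m)=\frac{g_2}{g_1}.
$$

With the best scaling, the number of steps that guarantees a relative error $\mathrm{tol}$ on the whole class is asymptotic to $\ln(1/\mathrm{tol})/g_i$. Thus $R$ is the limiting ratio of the MINRES count to the BPCG count.

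**Theorem 3.1.** *For all $\kappa,m\ge1$ with $(\kappa,m)\neq(1,1)$,*

$$
\frac32\le2-\frac1{1+m}\le R(\kappa,m)<\frac73 .
$$

*Moreover:*

1. *$R(\kappa,1)=3/2$ and $R(1,m)=2$.*
2. *$R(\kappa,m)\to2$ as $m\to\infty$, uniformly in $\kappa$.*
3. *$R\big(1+\delta^2,\sqrt{1+\delta}\,\big)\ge 7/3-O\big(1/\ln(1/\delta)\big)$ as $\delta\to0$.*

The theorem follows from Lemmas 4.3, 4.4, 5.2, 5.4 and 6.1.

## 4. Analysis of the preconditioned matrices

We identify the two spectral sets and bound their rates from above for all scalings at once. For BPCG, the bound turns out to be exact.

### 4.1. The spectral sets

Inclusions of the following type are classical [13, 19]. We need the exact sets.

**Lemma 4.1.** *Let $\nu$ range over $[1,\kappa]$ and $\sigma$ over $[\tau/m^2,\tau]$. Then*

$$
\begin{aligned}
E_1(\tau)&=[1,\kappa]\cup\{\lambda:\lambda(\lambda-\nu)=\sigma\},\\
E_2(\alpha,\tau)&=[1/\alpha,\kappa/\alpha]\cup\{\lambda:\lambda(\lambda-\nu/\alpha)=\sigma(\lambda-1)\}.
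\end{aligned}
$$

*In particular,*

$$
E_1(\tau)=[-a,-b]\cup[1,\kappa]\cup[c,d],
$$

*where the last two intervals may overlap and $a,b,c,d>0$ solve*

$$
a(a+1)=d(d-\kappa)=\tau,\qquad b(b+\kappa)=c(c-1)=\tau/m^2. \tag{4.1}
$$

*Proof.* Let $\lambda\notin[1,\kappa]$ be an eigenvalue of $\mathcal T_1$ with eigenvector $(u,p)$. Then $u=(\lambda-\mathcal A)^{-1}\mathcal B^Tp$, and we may take $|p|=1$. Put $\sigma=\tau|\mathcal B^Tp|^2$. By the intermediate value theorem,

$$
\lambda=\tau\,p^T\mathcal B(\lambda-\mathcal A)^{-1}\mathcal B^Tp=\frac{\sigma}{\lambda-\nu}
$$

for some $\nu\in[1,\kappa]$.

For $\mathcal T_2$, the eigenvalue equations are $\mathcal Au+\mathcal B^Tp=\alpha\lambda u$ and $\alpha\tau(\lambda-1)\mathcal Bu=\lambda p$. If $\alpha\lambda\notin[1,\kappa]$, the same argument gives $\lambda=\alpha\sigma(\lambda-1)/(\alpha\lambda-\nu)$.

Conversely, the systems $\mathcal A=\nu I_2$, $\mathcal B=(\sqrt{\sigma/\tau},0)$ produce all the listed values. The endpoints (4.1) follow because the roots are monotone in $\nu$ and $\sigma$. ∎

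### 4.2. Bounds for all scalings

Write $\ell=\sqrt\kappa$. Let $s$ be the larger root of

$$
s^2-\ell(1+m)s+m=0,\qquad\text{and put}\qquad L=2\operatorname{arcoth}s. \tag{4.2}
$$

The quadratic takes the value $m(1-\kappa)$ at $\ell m$. Hence $s\ge\ell m>1$, with $s=\ell m$ exactly when $\kappa=1$. We will use the rearrangements

$$
(s-1)(s-m)=(\ell-1)(1+m)s,\qquad
\kappa-1=(s-\ell m)\,\frac{s-1/s}{1+m}. \tag{4.3}
$$

For $j\in\{1/2,1\}$, let $\eta_j$ be the positive solution of

$$
(\ell-1)e^{\eta}(1+m\tanh j\eta)=(\ell+1)(1-m\tanh j\eta). \tag{4.4}
$$

It exists and is unique, because the difference of the two sides increases from $-2$ to a positive or infinite limit. For $j=1/2$, the substitution $s=\coth(\eta/2)$ turns (4.4) into (4.2). Thus $\eta_{1/2}=L$.

The next proof is a symbol version of the Toeplitz examples used for lower bounds in convex optimization [10, section 2.1]. Bounds up to constant factors for affinely constrained problems are given in [14].

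**Lemma 4.2.** *We have $g_1\le\eta_1$ and $g_2\le L$.*

*Proof.* For $z\in\mathbb C$, define

$$
\mathcal A(z)=\frac{\kappa+1}2I+\frac{\kappa-1}2\begin{bmatrix}\cos z&-\sin z\\-\sin z&-\cos z\end{bmatrix},\qquad
\mathcal B(z)=\big(m^{-1}\cos jz,\ \sin jz\big).
$$

Insert these into (2.2), with $j=1$ for $\mathcal T_1$ and $j=1/2$ for $\mathcal T_2$. Transposition involves no conjugation, so the resulting $3\times3$ matrix $\mathcal T(z)$ is entire. For real $z$, (2.1) holds, and the spectrum lies in the corresponding set $E$.

The spectral radius of $\mathcal T(z)$ is $O(e^{|\operatorname{Im}z|})$. For $\mathcal T_1$, all entries obey this bound. For $\mathcal T_2$, they obey it after the last row is divided and the last column is multiplied by $e^{|\operatorname{Im}z|/2}$.

Next, $\det\mathcal C(z)=-m^{-2}v^T\mathcal A(z)v$ with $v=(-m\sin jz,\cos jz)^T$. At $z=i\eta$, with $y=m\tanh j\eta$, this is a nonzero multiple of

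$$
(\kappa+1)(1-y^2)-\frac{\kappa-1}{2}\big[e^{\eta}(1+y)^2+e^{-\eta}(1-y)^2\big].
$$

By (4.4), this vanishes at $\eta=\eta_j$. So $\mathcal T(i\eta_j)$ is singular.

Let $\deg p\le n$ and $p(0)=1$. The entire function $f_N(z)=\operatorname{tr}\big(p(\mathcal T(z))^N\big)$ has exponential type at most $nN$. On the real axis, it is bounded by $3\max_E|p|^N$. The Phragmén–Lindelöf inequality [1, Theorem 6.2.4] therefore gives

$$
|f_N(i\eta_j)|\le3\,e^{nN\eta_j}\max_E|p|^N .
$$

The number $\limsup_N|f_N(i\eta_j)|^{1/N}$ is the spectral radius of $p(\mathcal T(i\eta_j))$, which is at least $p(0)=1$. Hence $\max_E|p|\ge e^{-n\eta_j}$. ∎

### 4.3. The BPCG rate and the smallest speedup

**Lemma 4.3.** *We have $g_2=L$.*

*Proof.* Let $\ell_\alpha=\ell/\sqrt\alpha$, and define $s_\alpha$ by (4.2) with $\ell_\alpha$ in place of $\ell$. Choose $\tau=\ell_\alpha^2m$.

The polynomial $Q(\lambda)=\lambda(\lambda-\nu/\alpha)-\sigma(\lambda-1)$ is negative at $1$. We have $\nu/\alpha\le\ell_\alpha^2$ and $\ell_\alpha^2/m\le\sigma\le\ell_\alpha^2m$. Inserting these bounds and using (4.2) gives $Q(\ell_\alpha/s_\alpha)\ge0$ and $Q(\ell_\alpha s_\alpha)\ge0$.

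Both roots of $Q$ thus lie in $[\ell_\alpha/s_\alpha,\ell_\alpha s_\alpha]$, and so does $[1/\alpha,\kappa/\alpha]$. Hence $g(E_2)\ge2\operatorname{arcoth}s_\alpha$, which tends to $L$ as $\alpha\to1$. Lemma 4.2 gives the reverse inequality. ∎

**Lemma 4.4.** *We have $R\ge2-1/(1+m)$, $R(1,m)=2$ and $R(\kappa,1)=3/2$.*

*Proof.* Let $\kappa=1$. Then $s=m$ and $\eta_1=L/2$. The polynomial $\lambda(\lambda-1)$ maps $E_1\setminus\{1\}$ into $[\tau/m^2,\tau]$. Thus $g_1=L/2$.

Let $\kappa>1$, and put $\Psi(x)=\operatorname{artanh}(m\tanh x)$. Then $\Psi'\ge m$, and (4.4) reads

$$
\eta_j+2\Psi(j\eta_j)=2\operatorname{arcoth}\ell .
$$

If $\eta_1\le L/2$, then $R\ge2$. Otherwise,

$$
L-\eta_1=2\Psi(\eta_1)-2\Psi(L/2)\ge m(2\eta_1-L),
$$

so $R\ge L/\eta_1\ge(1+2m)/(1+m)$.

Finally, let $m=1$, so that $L=\operatorname{arcoth}\ell$. Choose $\tau>\kappa(\kappa-1)$, which gives $c>\kappa$. The cubics

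$$
q(\lambda)=(\lambda-1)(\lambda^2-\kappa\lambda-\tau),\qquad
q(\lambda)+\tau(\kappa-1)=(\lambda-\kappa)(\lambda^2-\lambda-\tau)
$$

have the six endpoints of $E_1$ as their zeros. Their product is therefore nonpositive on $E_1$. So $1-q/\tau$ maps $E_1$ into $[1,\kappa]$, and it vanishes at $0$. This gives $g_1\ge\frac23\operatorname{arcoth}\ell=\frac23L$. ∎

## 5. The largest speedup

We construct a scaling with $g(E_1(\tau))>3L/7$ for every pair $(\kappa,m)$. By (4.1), choosing $\tau$ is the same as choosing $a$. The ranges $s\ge2$ and $s\le2$ need different estimates.

### 5.1. Slow convergence

Here we fill any gap between the two positive intervals. Elementary estimates for the convergence factor of two intervals were derived from theta functions by Schiefermayr [15]. We prove one that is tailored to nearly equal lengths.

**Lemma 5.1.** *Let $E=[-a,-b]\cup[1,d]$ with $0<b<a$ and $\Delta:=(d-1)-(a-b)>0$. With $K=ad/b$,*

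$$
\coth g(E)\le\sqrt K\Big(1+\frac{\Delta}{4ad}\Big).
$$

*Proof.* The function

$$
F(\lambda)=\left(\frac{(\lambda+b)(\lambda-1)}{(\lambda+a)(\lambda-d)}\right)^{1/2}
$$

is a proper map of degree two from the complement of $E$ onto the right half-plane. It satisfies $F(\infty)=1$ and $F(0)=f:=K^{-1/2}$.

The rational function $F^2$ has one critical point $p_1\in(-b,1)$ and one real critical point $p_2\notin[-a,d]$. They solve

$$
\Delta\lambda^2+2(ad-b)\lambda-\big[(1-b)(ad-b)-\Delta b\big]=0. \tag{5.1}
$$

We pass to the variable $\zeta=(\lambda-p_1)/(\lambda-p_2)$, in which $F^2$ is a Möbius function of $\zeta^2$. The set $E$ becomes $[-k_2,-k_1]\cup[k_1,k_2]$ with $0<k_1<k_2<1$. The points $\infty$ and $0$ become $1$ and $\zeta_0=p_1/p_2\in(-k_1,k_1)$.

Let $G$ be the Green function in this variable, so that $g(E)=G(\zeta_0,1)$. Pulling back the Green function of the half-plane by $F$ gives

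$$
G(\zeta_0,1)+G(\zeta_0,-1)=2\operatorname{artanh}f. \tag{5.2}
$$

The difference $U(\zeta)=G(\zeta,1)-G(\zeta,-1)$ is odd. By reflection, it is the Green function of $\Omega=\{\operatorname{Re}\zeta>0\}\setminus[k_1,k_2]$ with pole $1$. If $\zeta_0\ge0$, then $g(E)\ge\operatorname{artanh}f$, and we are done.

Let $\chi=-\zeta_0>0$. The function $(\zeta F)^2$ is a positive multiple of $\zeta^2(k_1^2-\zeta^2)/(k_2^2-\zeta^2)$. It has degree two in $\zeta^2$ and maps each of $[-\infty,0]$ and $[k_1^2,k_2^2]$ onto $[-\infty,0]$. It therefore omits $[-\infty,0]$ on $\Omega$, so $\zeta F$ maps $\Omega$ into the right half-plane.

Subordination of Green functions gives $U(\chi)\le2\operatorname{artanh}(\chi f)$. With (5.2), we obtain $g(E)\ge\operatorname{artanh}f-\operatorname{artanh}(\chi f)$, that is,

$$
\coth g(E)\le\frac1f\Big(1+\frac{\chi}{1-\chi}(1-f^2)\Big).
$$

By (5.1),

$$
\frac\chi{1-\chi}\le\frac\chi{(1-\chi)^2}=\frac{-p_1p_2}{(p_1+p_2)^2}\le\frac{\Delta}{4(ad-b)} .
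$$

The assertion follows from $1-f^2=(ad-b)/(ad)$. ∎

**Lemma 5.2.** *If $s\ge2$ and $a=(9\kappa-8)/4$, then $g(E_1(\tau))>3L/7$. Furthermore, $R\le2+O(m^{-1/2})$ as $m\to\infty$, uniformly in $\kappa$.*

*Proof.* Write $g=g(E_1(\tau))$, $\varepsilon=\kappa-1$ and $w=d/(a+1)\ge1$. For any $a>0$, (4.1) gives

$$
\varepsilon=(w-1)\Big(1+a+\frac aw\Big),\qquad K=wm^2(\kappa+b),\qquad\Delta=(a+1)(w-1)+b. \tag{5.3}
$$

Lemma 5.1 then yields

$$
\coth g\le(1+C)\sqrt K+\frac1{4\sqrt K},\qquad C=\frac{w-1}{4wa}. \tag{5.4}
$$

The right-hand side increases with $K\ge1$. We now take $a=(1+9\varepsilon)/4$ and bound the quantities in (5.4).

*Bounds for $w$ and $C$.* By (5.3), $w-1/w\le\varepsilon/a<4/9$, so $w<5/4$. Also,

$$
C\le\frac{\varepsilon}{4a(1+2a)}=\frac{2\varepsilon}{3+36\varepsilon+81\varepsilon^2}\le\frac1{32}.
$$

Consequently,

$$
w(1+C)^2=1+\frac\varepsilon a\cdot\frac{2a+1+C/2}{2(1+a+a/w)}\le1+\frac{5\varepsilon}{9a}=\frac{9+101\varepsilon}{9+81\varepsilon}=:\Gamma<\frac54 .
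$$

*A bound for $K$.* The number $x=m^2b$ solves

$$
x^2/m^2+\kappa x=\tau=(81\varepsilon^2+54\varepsilon+5)/16 .
$$

At $x=2m\varepsilon+5/16$, the left-hand side is at least

$$
(4+2m)\varepsilon^2+\Big(2m+\frac5{4m}+\frac5{16}\Big)\varepsilon+\frac5{16}\ge\frac{96\varepsilon^2+57\varepsilon+5}{16}.
$$

Thus $m^2b\le2m\varepsilon+5/16$. Squaring $s+m/s=\ell(1+m)$ and using $s\ge\ell m$ gives

$$
s^2\ge\kappa m^2+2m\varepsilon+\kappa-1/\kappa .
$$

Together with (5.3), these estimates show

$$
K\le\overline K:=w\Big(s^2+\frac5{16}-\kappa+\frac1\kappa\Big).
$$

Since $\ell=(s+m/s)/(1+m)\le(s+1/s)/2\le5s/8$, we have $\overline K\ge s^2/2\ge2$.

*Comparison with $3L/7$.* We insert $\overline K$ into (5.4) and square:

$$
\coth^2g\le\Gamma\,(s^2-4)+\Gamma\Big(\frac{69}{16}-\kappa+\frac1\kappa\Big)+\frac{35}{64}.
$$

The middle term is at most $37/8$. Indeed, after clearing denominators, this claim reads

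$$
45-642\varepsilon+2401\varepsilon^2+1616\varepsilon^3\ge0,
$$

and it holds because $642^2<4\cdot45\cdot2401$. Therefore

$$
\coth^2g\le\tfrac54(s^2-4)+5.172\le1.293\,s^2,
$$

and so $\coth g<1.138\,s$.

On the other hand, $\coth(3L/7)/s=\tanh(L/2)/\tanh(3L/7)$ decreases in $L$, because $x/\sinh x$ decreases. The condition $s\ge2$ means $L\le\ln3$. Hence

$$
\frac{\coth(3L/7)}s\ge\frac{3^{6/7}+1}{2(3^{6/7}-1)}>1.139 .
$$

This proves $g>3L/7$.

For the second assertion, take $a=\kappa\sqrt m$ instead. Then $w-1\le m^{-1/2}$, $C\le1/(4m)$ and $m^2b\le\tau/\kappa\le2\kappa m$. By (5.3), (5.4) and $s\ge\ell m$, we get $\coth g\le s\,(1+O(m^{-1/2}))$. The claim follows from $g\ge\tanh g$ and $L=(2/s)(1+O(m^{-2}))$. ∎

### 5.2. Fast convergence

For $s\le2$, we keep the gap between the positive intervals. The next lemma measures the effect of the positive spectrum through its logarithmic capacity.

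**Lemma 5.3.** *Let $0<t,r<1$ and $J=[-t(1+r)^2,-t(1-r)^2]$. Let $E_+\subset[1,\infty)$ be a finite union of nondegenerate compact intervals. Put $Z=\ln(1/r)$ and $Y=\ln(1/(tr))$. Let $D\ge0$ satisfy*

$$
D\ge\ln\frac{\operatorname{cap}E_+}{tr}-2\ln(1-t^2r^2).
$$

*If $g_0<Z$ and $(Z-2g_0-t)Y>(Z-g_0)D$, then $g(J\cup E_+)>g_0$.*

*Proof.* Let $E=J\cup E_+$, let $\mu$ be its equilibrium measure, and put $\omega=\mu(E_+)$. The Riesz decomposition in the complement of $J$ gives

$$
G_E(x,\infty)=G_J(x,\infty)-\int_{E_+}G_J(x,y)\,d\mu(y). \tag{5.5}
$$

For $x\ge0$, the number $\varphi_x=e^{-G_J(x,\infty)}$ is determined by the Joukowski relation

$$
x+t(1+r^2)=tr(\varphi_x+1/\varphi_x).
$$

In particular, $\varphi_0=r$, and $\varphi_x\le tr$ for $x\ge1$. The same relation gives

$$
G_J(x,y)=\ln\frac{1-\varphi_x\varphi_y}{|\varphi_x-\varphi_y|}
=\ln\frac{tr\,(1-\varphi_x\varphi_y)^2}{|x-y|\,\varphi_x\varphi_y}. \tag{5.6}
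$$

We have $tr(1-r\varphi_y)^2/\varphi_y=y+t(1-r^2)(1-r\varphi_y)\le y+t$. Thus $G_J(0,y)\le Z+t$ for $y\ge1$, and (5.5) yields

$$
g(E)\ge Z-\omega(Z+t). \tag{5.7}
$$

To bound $\omega$, we integrate (5.5) against the probability measure $\mu|_{E_+}/\omega$. The left-hand side vanishes on $E_+$. The logarithmic energy of this measure is at least $-\ln\operatorname{cap}E_+$. If $\overline G\ge Y$ denotes the mean of $G_J(\cdot,\infty)$, then (5.6) gives $\overline G\ge\omega(2\overline G-D)$. Therefore

$$
\frac1\omega\ge2-\frac DY>\frac{Z+t}{Z-g_0},
$$

where the last step is the hypothesis. Inserting this into (5.7) completes the proof. ∎

**Lemma 5.4.** *Let $s\le2$ and $\kappa>1$. Put*

$$
\rho=\frac{s-1}{s+1},\qquad r=\frac{\ell m-1}{\ell m+1},\qquad t=\rho-r,\qquad a=t(1+r)^2 .
$$

*Then $g(E_1(\tau))>3L/7$.*

*Proof.* We have $0<r<\rho=e^{-L}\le1/3$. Write $r=\theta\rho$ and $t=v\rho$, so that $\theta+v=1$.

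*Inclusion of the spectrum.* By the first identity in (4.3),

$$
\frac{1+\ell m}{1+m}=1+\frac{m(s-1)(s-m)}{s(1+m)^2}\le1+\frac{(s-1)^2}{4s}\le\frac98 .
$$

The second identity then gives

$$
\kappa-1=\frac{4\rho t}{(1-\rho)(1-\rho^2)}\cdot\frac{1+\ell m}{1+m}\le\frac{243}{32}\rho t\le7.6\,\rho t .
$$

Let $b_0=t(1-r)^2=a/(\kappa m^2)$. From (4.1), we get $c-1\ge b\ge b_0$ and $d\le\kappa+a$. Since $a-b_0=4tr$, it follows that $E_1(\tau)\subset J\cup E_+$, where $J$ is as in Lemma 5.3 and

$$
E_+=[1,1+\beta]\cup[1+b_0,1+b_0+\beta],\qquad\beta=4t\rho(\theta+1.9).
$$

*The capacity.* The capacity of $E_+$ is $\frac12\sqrt{b_0\beta}$ if $\beta\le b_0$, and $(b_0+\beta)/4$ otherwise. In these two cases, $H=\operatorname{cap}E_+/(t\sqrt\rho)$ equals

$$
(1-\theta\rho)\sqrt{\theta+1.9}\qquad\text{and}\qquad\frac{(1+\theta\rho)^2+7.6\rho}{4\sqrt\rho},
$$

respectively. For fixed $\theta$, the second case occurs on an interval of values of $\rho$ ending at $1/3$. The two expressions agree at its left endpoint, and the second is convex in $\sqrt\rho$. Hence

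$$
H\le\max\Big\{\sqrt{\theta+1.9},\ \frac{\sqrt3}4\Big(\frac{53}{15}+\frac{7\theta}9\Big)\Big\}\le1.53\,(1+0.221\,\theta).
$$

Moreover, $tr\le1/36$, so $-2\ln(1-t^2r^2)<0.002$.

Put $\zeta=-\ln\theta$, $\xi=-\ln v$ and $\psi=0.43+0.22\,\theta$. In Lemma 5.3, we can then take

$$
Z=L+\zeta,\qquad Y=2L+\zeta+\xi,\qquad D=L/2+\zeta+\psi .
$$

For $g_0=3L/7$, the terms in $L^2$ cancel in the hypothesis of that lemma. It becomes

$$
\Phi:=L(7.5\,\zeta+\xi-4\psi)+7\zeta(\xi-\psi)-7ve^{-L}(2L+\zeta+\xi)>0 .
$$

*Reduction to one variable.* We have

$$
7.5\,\zeta+\xi\ge7.5\,v-\ln v\ge1+\ln7.5>4\psi .
$$

Also, $e^{-L}(2L+\zeta+\xi)$ decreases for $L\ge1$. So $\Phi$ increases with $L\ge\ln3$. Evaluating at $L=\ln3$ and rounding the coefficients downward gives

$$
\Phi\ge\zeta(3.68-0.8v)+\xi(1.09-2.34v+7\zeta)-2.86-4.17v. \tag{5.8}
$$

*The case $v\le1/2$.* We use $\zeta\ge v+v^2/2$ in (5.8):

$$
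\begin{aligned}
\Phi&\ge\xi(1.09+4.66v+3.5v^2)-2.86-0.49v+0.84v^2\\
&\ge\xi(1.09+4.66v+3.5v^2)-2.94 .
\end{aligned}
$$

We have $\xi\le1/(5v)+\ln5-1$ and $v\xi\le1/e$. The derivative of the last line with respect to $v$ is therefore at most $0.76-0.158/v-3.5v$, which is negative. Its value at $v=1/2$ is $4.295\ln2-2.94>0.03$.

*The case $\theta\le1/2$.* The coefficient of $\xi$ in (5.8) is now positive, and $\xi\ge\theta+\theta^2/2$. Hence

$$
\Phi\ge\zeta(2.88+7.8\theta+3.5\theta^2)-7.03+2.92\theta+1.7\theta^2 .
$$

Since $\theta\zeta\le1/e$, the derivative of the right-hand side with respect to $\theta$ is at most $(7.8/e-2.88)/\theta+7/e-4.88$, which is negative. Its value at $\theta=1/2$ is $7.655\ln2-5.145>0.16$.

Thus $\Phi>0$ in both cases, and Lemma 5.3 applies. ∎

Lemmas 5.2 and 5.4, together with $g_2=L$ and $R(1,m)=2$, prove $R<7/3$.

## 6. Extremal test case

We show that no scaling of MINRES lowers the constant $7/3$. We then exhibit SGFE Stokes matrices that realize the worst case for both solvers.

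### 6.1. Sharpness of the upper bound

**Lemma 6.1.** *Let $\kappa=1+\delta^2$, $m^2=1+\delta$ and $\Lambda=\ln(1/\delta)$, with $0<\delta<1$. There is an absolute constant $C_0$ such that*

$$
g_2\ge\Lambda-C_0,\qquad g(E_1(\tau))\le\tfrac37\Lambda+C_0\quad\text{for every }\tau>0 .
$$

*Proof.* By (4.3), $(s-m)^2\le(s-1)(s-m)=O(\delta^2)$. Hence $s-1=O(\delta)$, and Lemma 4.3 gives the first assertion.

Let $I_1=[-a,-b]$, $I_2=[1,\kappa]$ and $I_3=[c,d]$. They contain the points $c_1=-a$, $c_2=1$ and $c_3=1+a$, respectively. By (4.1), $b\le c-1\le a/m$ and $d-c_3\ge(\kappa-1)/2$. Therefore

$$
|I_1|\ge a\delta/4,\qquad|I_2|=\delta^2,\qquad|I_3|\ge\max\{a\delta/4,\ \delta^2/2\}.
$$

Let $\mu_j$ be the arcsine measure on $I_j$. Its explicit logarithmic potential gives, for $z\neq0$,

$$
\gamma_j(z):=-\int\ln\Big|1-\frac\lambda z\Big|\,d\mu_j(\lambda)\le\ln\frac{4|z|}{\max\{|z-c_j|,|I_j|\}}. \tag{6.1}
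$$

We will find weights $\pi_j\ge0$ with sum one such that

$$
\sum_j\pi_j\gamma_j(z)\le\tfrac37\Lambda+C_0\qquad\text{for all }z\ne0. \tag{6.2}
$$

This suffices. A polynomial of degree at most $n$ with $p(0)=1$ is a product of at most $n$ factors $1-\lambda/z$. Averaging $\ln|p|$ against $\sum_j\pi_j\mu_j$ then gives $\ln\max_{E_1}|p|\ge-n(\frac37\Lambda+C_0)$.

In the rest of the proof, bounds on $\gamma_j$ hold up to additive absolute constants. Let $D_j=\{z:|z-c_j|<|c_j|/10\}$. By (6.1), $\gamma_j\le0$ outside $D_j$.

*The case $a\ge1$.* The three discs are disjoint, and $\gamma_1\le\Lambda$, $\gamma_2\le2\Lambda$, $\gamma_3\le\Lambda$. The weights $(2/5,1/5,2/5)$ give the bound $2\Lambda/5$, which is less than $3\Lambda/7$.

*The case $a=\delta^x$ with $x>0$.* We choose

$$
\pi_2+\pi_3=\frac4{7(1+x)} .
$$

For $z\in D_1$, (6.1) gives $\gamma_1\le\Lambda$ and $\gamma_2,\gamma_3\le-x\Lambda$. The weighted sum is then at most

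$$
\big(1-(1+x)(\pi_2+\pi_3)\big)\Lambda=\tfrac37\Lambda .
$$

For $z\in D_2\cup D_3$, we have $\gamma_1\le0$, $\gamma_2\le2\Lambda$ and $\gamma_3\le\min\{1+x,2\}\Lambda$. In addition, $z$ has distance at least $a/2$ from $c_2$ or from $c_3$. So one of $\gamma_2,\gamma_3$ is at most $x\Lambda$.

If $x\ge1$, we take $\pi_2=\pi_3$. The weighted sum is at most

$$
\frac{2(2+x)}{7(1+x)}\Lambda\le\frac37\Lambda .
$$

If $x<1$, we take $\pi_3=(2-x)\pi_2$. Both alternatives then give the bound

$$
\frac47\cdot\frac{2+2x-x^2}{3+2x-x^2}\,\Lambda\le\frac37\Lambda .
$$

This proves (6.2). ∎

Lemma 6.1 gives assertion 3 of Theorem 3.1, whose proof is now complete.

### 6.2. Stokes flow with random viscosity

We use the Taylor–Hood and Legendre chaos discretization of [8], with mesh size $h$ and chaos degree $k$. The viscosity is constant in space:

$$
\nu(y)=\frac{\kappa+1}2+\frac{\kappa-1}{2\sqrt3}\,y,\qquad y\text{ uniform on }[-\sqrt3,\sqrt3].
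$$

Then $\mathcal A=G\otimes A_h$ and $\mathcal B=I\otimes B_h$. Here $A_h$ is the finite element Laplacian, $B_h$ is the divergence matrix, and $G$ is the Galerkin matrix of multiplication by $\nu$.

We take the mean-based building blocks $\widetilde{\mathcal A}=I\otimes A_h$ and $\widetilde{\mathcal S}=I\otimes S_h$. The positive definite matrix $S_h$ is chosen so that the eigenvalues of $S_h^{-1}B_hA_h^{-1}B_h^T$ are equally spaced over $[m^{-2},1]$. Then (2.1) holds.

**Lemma 6.2.** *Fix $n$ and the scaling parameters. For either solver, the worst relative error after $n$ steps on this system, taken over all right-hand sides, tends to $M_n(E_i)$ as $k\to\infty$ and $h\to0$.*

*Proof.* The eigenvalues of $G$ are the $k+1$ Gauss–Legendre nodes on $[1,\kappa]$, and these become dense. In the normal form, $\mathcal A=G\otimes I$ and $\mathcal B=I\otimes S_h^{-1/2}B_hA_h^{-1/2}$. We diagonalize $G$ and take a singular value decomposition of the second factor of $\mathcal B$.

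The system splits into $2\times2$ blocks, one for each pair of a node and a singular value, and $1\times1$ blocks coming from $\ker B_h$. Their eigenvalues are those of Lemma 4.1, with $(\nu,\sigma)$ on a grid that becomes dense. So the spectrum lies in $E_i$ and becomes dense there. The claim follows because $M_n(E_i)$ is attained on $n+1$ distinct points and depends continuously on them. ∎

**Remark 6.3.** The upper bound in Theorem 3.1 requires MINRES to be scaled as well. Suppose that both preconditioners use the same pressure block up to sign, as in [8]. Let $m=1$ and take this block to be $\kappa^{-1}\widetilde{\mathcal S}$.

BPCG then has the scaling of Lemma 4.3. As $\alpha\to1$, its rate tends to $L$, and $L\sim\kappa^{-1/2}$ for large $\kappa$. MINRES has $\tau=\kappa$, so that $c<\kappa$, $a\sim\kappa^{1/2}$, $b\sim1$ and $d\sim\kappa$. By (5.2), its rate is $O(\kappa^{-3/4})$. The ratio therefore grows at least like $\kappa^{1/4}$.

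## 7. Conclusion

We have determined the sharp bounds on the speedup of BPCG over block diagonal MINRES on the class (2.1), measured by worst-case iteration counts for small tolerances and optimal scalings.

- The speedup is at least $3/2$, with equality exactly when $m=1$.
- It is always less than $7/3$, and it comes arbitrarily close to this value. Explicit MINRES scalings that guarantee the bound for $\kappa>1$ are given in Lemmas 5.2 and 5.4.
- It equals two for an exact leading block, and it tends to two as the Schur complement approximation deteriorates.
- It can be arbitrarily large if MINRES is left unscaled.

The theorem does not bound the ratio for an individual matrix and right-hand side, so it does not predict the particular counts reported in [8]. Also, the pressure preconditioner in section 6.2 is constructed for the example. We do not claim that the diagonal of the pressure mass matrix attains the worst case.

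## References

[1] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[2] J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988), pp. 1–17.

[3] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[4] B. Fischer, A. Ramage, D. J. Silvester, and A. J. Wathen, *Minimum residual methods for augmented systems*, BIT, 38 (1998), pp. 527–543.

[5] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[6] C. Greif, J. Liesen, and J. Ramme, *On Bramble–Pasciak-type preconditioners and their properties*, arXiv:2611.34379, 2026.

[7] C. C. Paige and M. A. Saunders, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629. (The original source of MINRES.)

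[8] C. Müller, S. Ullmann, and J. Lang, *A Bramble–Pasciak conjugate gradient method for discrete Stokes equations with random viscosity*, SIAM/ASA J. Uncertain. Quantif., 7 (2019); arXiv:1801.01838.

[9] Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 143–173.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[11] J. Peters, V. Reichelt, and A. Reusken, *Fast iterative solvers for discrete Stokes equations*, SIAM J. Sci. Comput., 27 (2005), pp. 646–666.

[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[13] T. Rusten and R. Winther, *A preconditioned iterative method for saddlepoint problems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 887–904.

[14] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, Proc. AISTATS, 2022.

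[15] K. Schiefermayr, *Estimates for the asymptotic convergence factor of two intervals*, J. Comput. Appl. Math., 236 (2011); arXiv:1306.5866.

[16] B. S. Southworth and S. Olivier, *A note on 2×2 block-diagonal preconditioning*, arXiv:2001.00711, 2020.

[17] B. S. Southworth, A. A. Sivas, and S. Rhebergen, *On fixed-point, Krylov, and 2×2 block preconditioners for nonsymmetric problems*, SIAM J. Matrix Anal. Appl., 41 (2020); arXiv:1911.02664.

[18] A. J. Wathen, B. Fischer, and D. J. Silvester, *The convergence rate of the minimal residual method for the Stokes problem*, Numer. Math., 71 (1995), pp. 121–134.

[19] W. Zulehner, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comp., 71 (2002), pp. 479–505.
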